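# The Price of Consistency: Sharp Error Floors for Cosine-Based Gradient Selection in K-Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WKAFL algorithm averages a buffer of $K$ client gradients, discards those whose cosine with the average is below a threshold $s$, and renormalizes the weights of the rest. The test thus depends on the same noise that it is meant to remove. We determine the error floor that this causes. Let $G$ bound the combined heterogeneity and sampling noise. With $s=0$ and no momentum, the average is accurate to order $GK^{-1/2}$, but the floor on the gradient norm is $\Theta(GK^{-1/4})$. No weighting of the survivors avoids it: on a convex loss with this slope, the iterates climb forever. We give matching bounds in the buffer size, momentum and threshold, and the upper bounds allow unbounded staleness. We also give two remedies. Momentum tending to one yields exact convergence, with linear speedup under bounded staleness. Omitting the renormalization lowers the floor to $O(GK^{-1/2})$ in every dimension.

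## 1 Introduction

Federated learning (FL) trains a shared model on data that remain with the clients. In $K$-asynchronous FL, the server updates the model as soon as $K$ gradients have arrived. It never waits for slow clients, but its gradients are stale and come from different data distributions.

Zhou, Li, Ren and Yang [1] proposed WKAFL to handle both problems. The server adds momentum to each received gradient and averages the results into a *reference*. It then keeps the gradients that are *consistent* with the reference, meaning that their cosine with it reaches a threshold. The update is a convex combination of these survivors.

The design treats the reference as if it were the true gradient. In fact it is an estimate built from the very gradients being tested. This raises a question: **how close to stationarity can a server get when each buffer judges its own consistency?**

The stage-one bound in [1] has a floor of the order of the heterogeneity, which does not improve with $K$. One might instead expect a floor of $GK^{-1/2}$, the error of the reference. Neither is the right order. Our contributions are as follows.

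1. We prove convergence bounds for nonconvex losses, arbitrary weights on the survivors and unbounded staleness. With momentum $\alpha$ and $(1-\alpha)K\ge1$, the floor on the mean squared gradient is $O(G^2(1-\alpha)^{3/2}K^{-1/2})$.
2. We show that this order is attained for every weighting and every threshold. For the best iterate we find the sharp dependence on $s\le1/2$, including a logarithm. The examples can also be read as IID clients with skewed mini-batch noise.
3. We show that, at $s=0$, the clipping in the second stage of WKAFL does not change the order of the floor.
4. We trace the fourth root to renormalization. If the survivors keep their original weights, the squared floor is $O(G^2/K)$ without momentum.

Section 2 reviews related work, Section 3 gives the model, and Section 4 describes the selection rules. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

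## 2 Related Work

### 2.1 Gradient Selection

Zeno++ [2] and FLTrust [3] test client updates against a gradient computed on server data. FedAdp [4], like WKAFL, uses angles with an average of the updates themselves. Analyses of relatively inexact gradients, such as [5], assume that every update is aligned with the true gradient. A test against a noisy reference does not ensure this.

The closest result is Theorem 5.1 of [1], in which sampling noise causes no floor. Its proof takes the aggregation weights outside an expectation over that noise [1, Lemma B.1], although the weights depend on it. Our lower bounds show that this dependence matters. We know of no earlier matching bounds for this selection rule.

### 2.2 Biased Aggregation

Unequal client weights can change the objective [6]. Skewed noise biases sign-based updates [7], medians [8] and clipping [9], and our examples also use skewness.

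In stochastic multi-objective optimization, weights correlated with the noise can produce ascent, and averaging over time is a known remedy [10]. Bias bounds that lose a square root of the sampling error also appear there [11]. We show that such a loss is unavoidable for consistency selection with a single objective.

### 2.3 Staleness

Buffered and asynchronous methods without selection are analyzed in [12], [13], and with clipping in [14]. We control stale gradients through smoothness in the usual way. Our splitting of the momentum error into a martingale and a lag follows Cutkosky and Mehta [15].

## 3 Preliminary

### 3.1 Problem Framework

The server minimizes $F:\mathbb R^d\to\mathbb R$ from $w_1$, with $P$ computations running concurrently. At iteration $j$ it receives
$$g_{j,i}=\nabla F(w_{j-\tau_{j,i}})+\xi_{j,i},\qquad i=1,\dots,K.$$
The error $\xi_{j,i}$ includes both heterogeneity and sampling noise.

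The schedule $(\tau_{j,i})$ is fixed in advance but need not be bounded. Put $\tau_j=\max_i\tau_{j,i}$. Successive computations in each of the $P$ slots occupy disjoint intervals, so
$$\sum_{j\le J}\tau_j\le PJ. \tag{1}$$

The reference uses deterministic weights $q_{j,i}\in[0,1/\kappa]$ with $\sum_iq_{j,i}=1$. We call $\kappa$ the effective buffer size. WKAFL takes $q_{j,i}\propto(e/2)^{-\tau_{j,i}}$, so $\kappa=K$ when the gradients in each buffer are equally stale.

### 3.2 Definitions and Assumptions

**Definition 3.1 (Consistency).** For $s\in[0,1]$, a vector $x$ is consistent with $m$ if $\langle x,m\rangle\ge s\|x\|\|m\|$.

**Assumption 3.1 (Loss).** The gradient $\nabla F$ is $L$-Lipschitz, $\|\nabla F\|\le M$, and $F(w_1)-\inf F\le\Delta$.

**Assumption 3.2 (Errors).** Given the earlier iterations, $\xi_{j,1},\dots,\xi_{j,K}$ are independent, $\|\xi_{j,i}\|\le G$, and $\sum_iq_{j,i}\xi_{j,i}$ has mean zero.

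This covers bounded unbiased mini-batch noise, and clients sampled from a population independently of the schedule.

**Definition 3.2 (Floors).** Let
$$\mathrm{Avg}=\frac1J\sum_{j\le J}\mathbb E\|\nabla F(w_j)\|^2,\qquad \mathrm{Best}=\mathbb E\min_{j\le J}\|\nabla F(w_j)\|^2.$$
For a step size $\gamma$, the *small-step limit* is $\gamma\to0$ with $\gamma J\to\infty$. The floor of a criterion is the supremum, over instances, of its upper limit in this regime.

**Notations.** For momentum $\alpha\in[0,1)$, put
$$\lambda=1-\alpha,\qquad N=\lambda\kappa,\qquad V=M+G,\qquad \Psi(s,N)=\frac{\log(1+s^2\sqrt N)}{s^2N},$$
with $\Psi(0,N)=N^{-1/2}$. We write $Q$ for the standard normal upper tail.

### 3.3 Probability Tools

We use Birkhoff's ergodic theorem and two inequalities. Both extend to convergent series by taking limits.

- **Pinelis [16, Theorem 3.5].** If martingale differences in Euclidean space satisfy $\|X_l\|\le h_l$ with $\sum_l h_l^2\le\sigma^2$, then $\Pr(\|\sum_l X_l\|\ge t)\le2e^{-t^2/(2\sigma^2)}$.
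- **Berry–Esseen [17].** If $S$ is a sum of independent centered real variables bounded by $h$, and $S$ has variance $v^2>0$, then $\sup_t|\Pr(S>t)-Q(t/v)|\le h/v$.

## 4 Selection of Consistent Gradients

### 4.1 Motivation

The following informal calculation explains the fourth root. Take $s=\alpha=0$. Let the error be $(1,0)$ with probability $1/10$ and $(-1/9,0)$ otherwise, and let the true gradient be $(-k,r)$.

If $k$ and $r^2$ are small compared with $K^{-1/2}$, the noise in the reference decides which type survives. Each type wins about half the time. The survivors are then identical, so their weights are irrelevant.

The mean update is close to $(4/9,r)$, and its inner product with the gradient is close to $r^2-4k/9$. This can be negative with $r$ of order $K^{-1/4}$. Without renormalization, the two types would contribute about $1/10$ and $-1/10$, which cancel.

### 4.2 Detailed Descriptions

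Starting from $m_0=0$, the server computes
$$x_{j,i}=\alpha m_{j-1}+\lambda g_{j,i},\qquad m_j=\sum_iq_{j,i}x_{j,i},\qquad w_{j+1}=w_j-\gamma u_j.$$
These are the vectors of [1] multiplied by $\lambda$, so its learning rate is $\lambda\gamma$. We keep that rate constant and take its absolute clipping bound large enough to be inactive.

The survivors are the $x_{j,i}$ that are consistent with $m_j$. A *weighting* is any choice of a probability vector $(p_{j,i})_i$ supported on them. It may be random and may depend on the whole history. WKAFL uses $p_{j,i}\propto\exp(\beta\cos(x_{j,i},m_j))$ with $\beta\ge0$.

**Stage one.** Set $u_j=\sum_ip_{j,i}x_{j,i}$. This is undefined when nothing survives, so we add a safeguard. Fix $\theta\in(0,1]$, and use $u_j=m_j$ instead if nothing survives or if $\langle u_j,m_j\rangle<\theta\|m_j\|^2$.

For $s=0$ and $\kappa=K$, the WKAFL weights satisfy
$$\sum_ip_{j,i}\langle x_{j,i},m_j\rangle\ge\frac{e^{-\beta}}K\sum_i\langle x_{j,i},m_j\rangle_+\ge e^{-\beta}\|m_j\|^2. \tag{2}$$
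In this case the safeguard with $\theta=e^{-\beta}$ never acts.

**Stage two.** Clip each survivor to norm at most $B\|m_j\|$, where $B>0$, and then take the weighted sum. We study this rule at $s=0$, without a safeguard.

**Unnormalized selection.** For $s=\alpha=0$, we propose
$$u_j=\sum_iq_{j,i}\,g_{j,i}\,\mathbf 1\{\langle g_{j,i},m_j\rangle\ge0\}. \tag{3}$$

By induction, $\|x_{j,i}\|,\|m_j\|,\|u_j\|\le V$ for all three rules.

## 5 Analysis

The analysis has two parts.

- For the upper bounds, alignment with the reference gives descent, up to the product of the reference error and the spread of the buffer. These have orders $\lambda G/\sqrt N$ and $\lambda G$.
- For the lower bounds, we control the update by a function of the noise alone. One estimate then covers every weighting.

Staleness enters through
$$d_j=V\min\{2,L\gamma\tau_j\},\qquad \delta^2=\frac1J\sum_{j\le J}d_j^2\le2L\gamma V^2P,$$
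where the inequality uses (1). The quantity
$$\mathcal E=\frac{\Delta}{\gamma J}+L\gamma\lambda G^2+\lambda G\delta+\delta^2$$
therefore vanishes in the small-step limit. Assumptions 3.1 and 3.2 are in force throughout, and all our examples satisfy them.

**Theorem 5.1 (Stage One).** *Let $L\gamma\le\theta\lambda/12$. For every threshold, weighting and schedule,*
$$\mathrm{Avg}\le C\Big[\mathcal E+\lambda^2G^2\big(N^{-1/2}+N^{-1}\big)\Big],$$
$$\mathrm{Best}\le C\Big[\mathcal E+\lambda^2G^2\big(\Psi(s,N)+N^{-1}\big)\Big],$$
*where $C$ depends only on $\theta$.*

*Proof.* See Appendix A.

For $N\ge1$ the terms $N^{-1}$ can be dropped, because $\Psi(s,N)\ge(\log2)/N$.

**Remark (Exact convergence).** Choose $\lambda=\sqrt{L\Delta\kappa/(G^2J)}$ and $L\gamma=\theta\lambda/12$, with $J$ large enough that $N\le1$. Then $\mathrm{Avg}=O(J^{-1/2})$ for every schedule. If the staleness is bounded, then $\delta=O(\gamma)$ and
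$$\mathrm{Avg}\le C\,G\sqrt{\frac{L\Delta}{\kappa J}}+O(1/J).$$
This is linear speedup in $\kappa$, with no heterogeneity floor.

The next two theorems show that both floors in Theorem 5.1 are sharp. In them, $c>0$ and $N_0$ are absolute constants, $L,G>0$ are arbitrary, and the errors are IID.

**Theorem 5.2 (Permanent Ascent).** *Let $\kappa=K$, $N\ge N_0$ and $s\le1/2$. There are a convex instance in $\mathbb R^2$ and a number $\Gamma$ with $\Gamma^2\ge c\lambda^2G^2\Psi(s,N)$ such that, in stage one, for every weighting and schedule,*
$$\Pr\big(\|\nabla F(w_j)\|=\Gamma\text{ for all }j,\ \text{and }F(w_j)\to+\infty\big)\to1\quad\text{as }\gamma\to0. \tag{4}$$

*Proof.* See Appendix B.

The safeguard is not the cause. The result also holds if the server has no safeguard and skips iterations without a survivor. Nor is a small step needed: for fixed $\gamma$, the probability tends to one as the starting point moves up the slope.

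**Theorem 5.3 (Every Threshold).** *Let $\kappa=K$ and $N\ge N_0$. There is a nonconvex instance in $\mathbb R$, without staleness, on which stage one satisfies*
$$\liminf\mathrm{Avg}\ge c\lambda^2G^2N^{-1/2}$$
*in the small-step limit, for every $s\in[0,1]$, every weighting and every starting point.*

*Proof.* See Appendix C.

**Remark (Role of the threshold).** A threshold below $N^{-1/4}$ does not change the order of either floor. A constant threshold in $(0,1/2]$ lowers the best-iterate floor to order $\lambda^2G^2(\log N)/N$. No threshold improves the order of the average floor, because the iterates can climb gentle slopes and then descend steep ones.

**Theorem 5.4 (Stage Two).** *Let $s=0$ and $\kappa=K$.*

*(a) For $N\ge1$ and the WKAFL weights, both floors are at most $C_{\beta,B}\,\lambda^2G^2N^{-1/2}$.*

*(b) For $N\ge N_0(B)$, there is a convex instance in $\mathbb R^3$ on which (4) holds for every weighting and schedule, with $\Gamma^2\ge c\lambda^2G^2N^{-1/2}$.*

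*Proof.* See Appendix D.

**Theorem 5.5 (Unnormalized Selection).** *For every step size, schedule and dimension, rule (3) satisfies*
$$\mathrm{Avg}\le C\Big[\frac{\Delta}{\gamma J}+L\gamma V^2P+\frac{G^2}{\kappa}\Big]$$
*with an absolute constant $C$.*

*Proof.* See Appendix E.

**Remark (Buffer size).** Take $s=\alpha=0$ and $\kappa=K$. To guarantee a small gradient norm $\varepsilon$ by enlarging the buffer, every normalized weighting needs $K=\Omega((G/\varepsilon)^4)$. Rule (3) applies the same test and needs only $K=O((G/\varepsilon)^2)$.

## 6 Conclusion

For $\kappa=K$ and large $N=(1-\alpha)K$, the floors on the squared gradient norm are as follows.

| Rule | Average | Best iterate |
|---|---|---|
| Stage one, any weighting | $\Theta(\lambda^2G^2/\sqrt N)$ for all $s$ | $\Theta(\lambda^2G^2\Psi(s,N))$ for $s\le1/2$ |
| Stage two, WKAFL weights, $s=0$ | $\Theta(\lambda^2G^2/\sqrt N)$ | $\Theta(\lambda^2G^2/\sqrt N)$ |
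| Unnormalized, $s=\alpha=0$ | $O(G^2/K)$ | $O(G^2/K)$ |

These are worst-case results for bounded errors and constant steps. They do not measure the bias on any particular dataset. We leave open stage two with $s>0$, the best-iterate floor for $s>1/2$, and the sharpness of the last row.

## Appendix A: Proof of Theorem 5.1

For a sequence of vectors, write $|a|=(J^{-1}\sum_{j=1}^J\|a_j\|^2)^{1/2}$, with no expectation. Put $\nu=L\gamma/\lambda\le\theta/12$.

Since $\|u_j\|\le V$, we have $\|\nabla F(w_{j-\tau_{j,i}})-\nabla F(w_j)\|\le d_j$. Hence
$$\|x_{j,i}-m_j\|\le2\lambda(G+d_j),\qquad \|u_j\|\le\|m_j\|+2\lambda G+2d_j. \tag{5}$$

**Step 1: the reference error.** Write $m_j=\nabla F(w_j)+\zeta_j+b_j$, where
$$\zeta_j=\lambda\sum_{l=1}^j\alpha^{j-l}\sum_iq_{l,i}\xi_{l,i}.$$
By Assumption 3.2, centering each $\xi_{l,i}$ conditionally leaves this sum unchanged. It is then a martingale whose squared increment bounds sum to at most
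$$\sigma^2:=4\lambda G^2/\kappa=4\lambda^2G^2/N.$$
Orthogonality of the increments and integration of Pinelis's inequality give
$$\mathbb E\|\zeta_j\|^2\le\sigma^2,\qquad \mathbb E(\|\zeta_j\|-t)_+\le3\sigma e^{-t^2/(2\sigma^2)}\quad(t\ge0). \tag{6}$$

Set $b_0=-\nabla F(w_1)$ and $u_0=0$. The recursion for $m_j$ gives
$$\|b_j\|\le\alpha\|b_{j-1}\|+L\gamma\|u_{j-1}\|+\lambda d_j.$$
Unroll this, and use $\|b_0\|^2\le2L\Delta$ and the triangle inequality in $\ell^2$:
$$|b|\le\iota+\nu|u|+\delta,\qquad \iota^2:=\frac{2\nu\Delta}{\gamma J}. \tag{7}$$

**Step 2: descent.** The vectors consistent with $m_j$ form a convex cone, so $u_j$ is consistent with $m_j$. Together with the safeguard, this gives
$$\langle u_j,m_j\rangle\ge\tfrac\theta2\|m_j\|^2+\tfrac s2\|u_j\|\|m_j\|.$$
With $z_j=(\|\zeta_j\|-s\|m_j\|/2)_+$, it follows that
$$\langle u_j,\nabla F(w_j)\rangle\ge\tfrac\theta2\|m_j\|^2-\|u_j\|(z_j+\|b_j\|). \tag{8}$$

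Fix $r\ge0$, and let $A_r$ be the event that $\|\nabla F(w_j)\|\ge r$ for all $j\le J$. On $A_r$ we have $\|m_j\|\ge r-\|\zeta_j\|-\|b_j\|$, so
$$z_j\le\tfrac32(\|\zeta_j\|-sr/3)_++\tfrac12\|b_j\|.$$
Also $z_j\le\|\zeta_j\|$. Put $T_r=J^{-1}\sum_j(\|\zeta_j\|-sr/3)_+$. By (5), on $A_r$,
$$\frac1J\sum_j\|u_j\|z_j\le(|m|+2\delta)|\zeta|+3\lambda GT_r+\lambda G|b|.$$

Let $R=3\lambda G+2\delta$, so that $|u|+\lambda G\le|m|+R$. Sum the smoothness inequality
$$F(w_{j+1})\le F(w_j)-\gamma\langle u_j,\nabla F(w_j)\rangle+\tfrac12L\gamma^2\|u_j\|^2 \tag{9}$$
and apply (7) and (8). On $A_r$ this yields
$$\tfrac\theta2|m|^2\le\frac\Delta{\gamma J}+(|m|+2\delta)|\zeta|+3\lambda GT_r+(|m|+R)(\iota+\delta)+3\nu(|m|^2+R^2).$$

Since $3\nu\le\theta/4$, Young's inequality absorbs the terms containing $|m|$ into the left side. Moreover $R\iota\le\nu R^2+\Delta/(\gamma J)$, and $\iota^2$, $\nu R^2$ and $R\delta$ are all $O(\mathcal E)$. Thus $|m|^2\le C[\mathcal E+|\zeta|^2+\lambda GT_r]$. Using (7) again,
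$$\frac1J\sum_j\|\nabla F(w_j)\|^2\le C\big[\mathcal E+|\zeta|^2+\lambda GT_r\big]\quad\text{on }A_r. \tag{10}$$

**Step 3: the two criteria.** The event $A_0$ always holds. So (10) and (6) give the bound on $\mathrm{Avg}$, and also the bound on $\mathrm{Best}$ for $s=0$.

For $s>0$, put $z=s^2\sqrt N$ and
$$r^2=18\sigma^2s^{-2}\log(1+z)=72\lambda^2G^2\Psi(s,N).$$
By (6) and the inequality $1/(1+z)\le\log(1+z)/z$,
$$\lambda G\,\mathbb ET_r\le\frac{6\lambda^2G^2}{\sqrt N(1+z)}\le6\lambda^2G^2\Psi(s,N).$$
The smallest squared gradient norm is at most $r^2$ outside $A_r$, and is bounded by (10) on $A_r$. Taking expectations completes the proof. ∎

## Appendix B: Proof of Theorem 5.2

In all the lower bounds, $\xi_{j,i}=G\chi_{j,i}$ for IID centered $\chi_{j,i}$ of norm at most one. We measure $x_{j,i}$, $m_j$ and $u_j$ in units of $\lambda G$. Extend the noise to all $j\in\mathbb Z$ and set
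$$\bar\chi_j=\frac1K\sum_i\chi_{j,i},\qquad \zeta_j=\sum_{l=1}^j\alpha^{j-l}\bar\chi_l,\qquad \zeta_j^\circ=\sum_{l\le j}\alpha^{j-l}\bar\chi_l.$$
The sequence $(\bar\chi_j,\zeta^\circ_j)$ is stationary and ergodic, and $\|\zeta_j-\zeta_j^\circ\|\le\alpha^j/\lambda$. "Large $j$" means $j\ge j_0$ for a deterministic $j_0$ that does not depend on $\gamma$.

On a linear loss with gradient $\lambda G\mu$, every schedule gives
$$m_j=(1-\alpha^j)\mu+\zeta_j,\qquad x_{j,i}=m_j+\chi_{j,i}-\bar\chi_j. \tag{11}$$

**Lemma B.1.** *Suppose that, under (11), every weighting satisfies $\langle u_j,\mu\rangle\le W_j$ for large $j$. Suppose also that $W_j$ is a fixed integrable function of $(\bar\chi_j,\zeta_j^\circ)$ with negative mean. Then (4) holds on a convex instance with $\Gamma=\lambda G\|\mu\|$.*

*Proof.* Let $n=\mu/\|\mu\|$ and $F(w)=H(\langle n,w\rangle)$, where $H(0)=0$ and $H'(y)$ is $Ly$ clipped to $[-\Gamma,\Gamma]$. Start with $\langle n,w_1\rangle=\Gamma/L+h$ for some $h>0$. Equation (11) holds as long as all iterates satisfy $\langle n,w\rangle\ge\Gamma/L$.

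By the ergodic theorem, $\sum_{j\le J}W_j\to-\infty$ almost surely. The first $j_0$ updates are bounded. Hence the partial sums of $\langle u_j,n\rangle$ under (11) tend to $-\infty$. They are also bounded above by an almost surely finite variable $S$ that depends only on the noise.

On the event $\gamma\lambda GS<h$, the iterates never leave the linear region and $F(w_j)\to\infty$. Its probability tends to one as $h/\gamma\to\infty$. ∎

Now let $\chi$ lie on the first axis, with value $1$ with probability $1/10$ and $-1/9$ otherwise. We treat $\chi$ and $\zeta$ as scalars. The variance of $\zeta^\circ_j$ is
$$v^2=\frac1{9N(1+\alpha)}.$$

**Lemma B.2.** *Let $m=(Z,r)$ with $r\ge0$ and $|Z|\le1/25$. Let $x_i=m+(\chi_i-\bar\chi)e_1$ with $|\bar\chi|\le1/100$. Suppose either that $s\le1/2$ and $t=s/\sqrt{1-s^2}$, or that $r=0$, in which case $rt$ means zero. Then stage one gives $u=m+De_1$ with*
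$$D\ge\tfrac12\mathbf 1\{Z>rt+24r^2\}-\tfrac18\mathbf 1\{Z\le-rt+24r^2\}.$$

*Proof.* Both types occur in the buffer, since $|\bar\chi|\le1/100$. In every case $D\ge-1/9-1/100\ge-1/8$.

The negative type is $(-X,r)$ with $X\ge1/18$. If it survives and $s\le1/2$, then
$$-XZ+r^2\ge sX\sqrt{Z^2+r^2}\ge sX\big(-sZ+\sqrt{1-s^2}\,r\big).$$
Rearranging gives $Z\le-rt+24r^2$. If $r=0$, its survival forces $Z\le0$ for every $s$. When the negative type does not survive, $D\ge0$.

Finally, suppose that $Z>rt+24r^2$, so the negative type is discarded. The positive type is $(X',r)$ with $X'>Z>0$. Its angle with $m$ is at most the angle between $e_1$ and $m$, whose cosine is at least $s$. So it survives. Its inner product with $m$ is $\|m\|^2+(1-\bar\chi)Z\ge\|m\|^2$, so the safeguard does not act. Hence $D=1-\bar\chi\ge1/2$. ∎

**Lemma B.3.** *For $y\ge0$, put $k=v/(12(1+y))$ and*
$$Y_j=\tfrac12\mathbf 1\{\zeta_j^\circ>vy+3k\}-\tfrac18\mathbf 1\{\zeta_j^\circ\le-vy+3k\}-3\cdot\mathbf 1\big\{\max(|\bar\chi_j|,|\zeta_j^\circ|)>\tfrac1{100}\big\}.$$
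*Then $\mathbb EY_j\ge Q(y)/8-O(v)$, with an absolute implied constant.*

*Proof.* By Chebyshev's inequality, the last event has probability $O(v^2)$. The Berry–Esseen error for $\zeta_j^\circ$ is at most $1/(Kv)\le18v$.

Put $\omega=3k/v=1/(4(1+y))$. The standard bound $-Q'(a)/Q(a)\le1+a_+$ gives
$$\frac{Q(y-\omega)}{Q(y+\omega)}\le e^{2\omega(1+y+\omega)}\le e^{5/8}<2.$$
Therefore $\tfrac12Q(y+\omega)-\tfrac18Q(y-\omega)\ge Q(y)/8$. ∎

**Proof of Theorem 5.2.** Put $z=s^2/v$ and $t=s/\sqrt{1-s^2}$. For a small absolute constant $c_0\le3/8$, define
$$r^2=c_0v\,\frac{\log(1+z)}z,\qquad y=\frac{rt}v,\qquad k=\frac v{12(1+y)},\qquad \mu=(-k,r),$$
reading $\log(1+z)/z$ as $1$ when $z=0$. Since $1/(18N)\le v^2\le1/(9N)$, we have $r^2\ge c\,\Psi(s,N)$.

We have $y^2\le\frac12\log(1+z)$. Thus, for an absolute $c_1>0$,
$$\frac{Q(y)}{1+y}\ge c_1e^{-y^2}\ge\frac{c_1}{\sqrt{1+z}}.$$
Since $\log(1+z)/z\le(1+z)^{-1/2}$ and $z\le1/v$, a small enough $c_0$ ensures
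$$r^2\le\frac{kQ(y)}{24},\qquad Q(y)\ge c_1\sqrt{v/2}. \tag{12}$$

By (11), $m_j=\big(\zeta_j-(1-\alpha^j)k,\ (1-\alpha^j)r\big)$. Always $u_j=m_j+D_je_1$ with $|D_j|\le2$. Because $24r^2\le k$, Lemma B.2 gives $D_j\ge Y_j$ for large $j$ and small $v$. The margin $3k$ in $Y_j$ covers the shift by $k$, the term $24r^2$ and the vanishing transients. Hence
$$\langle u_j,\mu\rangle=\langle m_j,\mu\rangle-kD_j\le r^2+2k^2+k|\zeta_j^\circ|-kY_j=:W_j.$$
This bound also covers a skipped iteration, since $Y_j\le0$ when nothing survives.

By Lemma B.3 and (12),
$$\mathbb EW_j\le-k\big(Q(y)/12-O(v)\big)<0$$
once $N\ge N_0$. Lemma B.1 completes the proof. ∎

## Appendix C: Proof of Theorem 5.3

Use the scalar noise of Appendix B, with $y=0$ and $k=v/12$. Let $f$ be $1$-periodic, and on each period let it equal $-k$ plus a triangular bump of height $1/100$ and base $200k$. For large $N$,
$$-k\le f\le\tfrac1{100},\qquad \int_0^1f=0,\qquad S:=\int_0^1f^2=\frac k{150}-k^2\ge\frac k{200}.$$
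Define $F$ by $F'(w)=\lambda Gf(w/\ell)$, with $\ell$ large enough that $F'$ is $L$-Lipschitz. Then $F$ is periodic and hence bounded. Write $f_j=f(w_j/\ell)$.

In the scaled units, $m_j-\zeta_j\in[-k,1/100]$ and $x_{j,i}=m_j+\chi_{j,i}-\bar\chi_j$. Lemma B.2 with $r=0$ gives $u_j\ge-k-|\zeta_j|+Y_j$ for large $j$. By Lemma B.3,
$$\mathbb Eu_j\ge\tfrac1{16}-O(v)\ge\tfrac1{20}. \tag{13}$$
Also $|u_j|\le3+|\zeta_j|\le3+1/\lambda$, so
$$f_j^2u_j\le4f_j^2+\zeta_j^2. \tag{14}$$

The function $\Phi(a)=\int_0^a(f^2-S)$ is bounded and has a Lipschitz derivative. Put $\epsilon=\gamma\lambda G/\ell$, so that $w_{j+1}/\ell=w_j/\ell-\epsilon u_j$. Summing the Taylor expansions of $\Phi$ along the iterates gives, on every path,
$$\frac1J\sum_{j\le J}(f_j^2-S)u_j=O\Big(\epsilon+\frac1{\epsilon J}\Big).$$
The implied constant depends only on $f$ and $\lambda$, so the right side vanishes in the small-step limit. By (13) and (14),
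$$4\liminf\frac1J\sum_j\mathbb Ef_j^2\ge\frac S{20}-v^2\ge c\,v$$
for large $N$. Multiplying by $\lambda^2G^2$ proves the theorem. ∎

## Appendix D: Proof of Theorem 5.4

**Part (a).** Use the original units and the notation of Appendix A. The first bound in (5), and (6) and (7), remain valid. Since $|u|\le V$, (7) shows that $|b|\to0$ uniformly in the small-step limit.

The fraction of iterations with $d_j>G$ is at most $\delta^2/G^2\to0$. All the vectors involved are bounded, so these iterations contribute $o(1)$ to the averages below.

Consider any other iteration, and put
$$\rho=4\lambda G,\qquad t=\|m_j\|,\qquad \epsilon=\|\zeta_j+b_j\|,\qquad \phi(t)=\frac{t^3}{t+\rho}.$$
By (5), every clipping factor is at least $\min(1,B)\,t/(t+\rho)$. Also $\|u_j\|\le Bt$. With $\theta'=e^{-\beta}\min(1,B)$, (2) gives
$$\langle u_j,\nabla F(w_j)\rangle\ge\theta'\phi(t)-Bt\epsilon.$$
If $Bt\epsilon>\theta'\phi(t)/2$, then $t\le C(\epsilon+\sqrt{\rho\epsilon})$. So in all cases
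$$\langle u_j,\nabla F(w_j)\rangle\ge\tfrac12\theta'\phi(t)-C\big(\epsilon^2+\rho^{1/2}\epsilon^{3/2}\big).$$

Sum (9), and use (6) and $\sigma\le\rho$:
$$\frac1J\sum_j\mathbb E\phi(\|m_j\|)\le C\rho^{1/2}\sigma^{3/2}+o(1).$$
Splitting at $t=\sqrt{\rho\sigma}$ shows that $t^2\le\rho\sigma+(1+\sqrt{\rho/\sigma})\phi(t)$. Therefore $\mathbb E|m|^2\le C\rho\sigma+o(1)$. The same bound holds for $\mathrm{Avg}$, and $\rho\sigma=8\lambda^2G^2/\sqrt N$.

**Part (b).** Use the scaled units of Appendix B. For a small absolute constant $a>0$, let $\chi=(1,0,0)$ with probability $a/(2+a)$. Otherwise let $\chi=a(-\frac12,\pm\frac{\sqrt3}2,0)$, with equally likely signs. This noise is centered.

Write $\zeta_j^\circ=(Z_1,Z_2,0)$ and $v^2=\operatorname{Var}Z_1$. Then $v\asymp N^{-1/2}$ and $\operatorname{Var}Z_2\le3av^2$. Set
$$k=av,\qquad r^2=ak/100,\qquad \mu=(-k,0,r).$$
Below, $o(\cdot)$ refers to $N\to\infty$, uniformly in $\alpha$, and $j$ is large.

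Call an iteration *typical* if $\|\zeta_j^\circ\|,\|\bar\chi_j\|\le v^{3/4}$. By Pinelis's inequality, this fails with probability at most $4e^{-cN^{1/4}}$. On atypical iterations we use
$$\langle u_j,\mu\rangle\le B\|\mu\|\big(2\|\mu\|+\|\zeta_j^\circ\|\big).$$
By Cauchy–Schwarz, they contribute $o(Brk)$ in expectation.

In a typical iteration the first type is present, and (11) gives
$$\|m_j\|^2=r^2+o(k),\qquad \|x_{j,i}\|=\|\chi_{j,i}\|+o(1),$$
$$\langle x_{j,i},m_j\rangle=r^2+\langle\chi_{j,i},\zeta_j^\circ-ke_1\rangle+o(k),\qquad \langle x_{j,i},\mu\rangle=r^2-k\langle\chi_{j,i},e_1\rangle+o(k).$$
For $N\ge N_0(B)$, every survivor is clipped to norm $B\|m_j\|=Br(1+o(1))$. After clipping, its inner product with $\mu$ is at most $Brk(-0.99+o(1))$ for the first type. For the other two types it is at most $Brk(0.51+o(1))$.

If also $Z_1>\sqrt3|Z_2|+2k$, only the first type survives. By Berry–Esseen and Chebyshev, this inequality has probability at least
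$$Q(a^{1/4}+2a)-9\sqrt a-o(1)\ge0.45$$
for small $a$ and large $N$.

These bounds define a function $W_j$ of $(\bar\chi_j,\zeta_j^\circ)$ with $\langle u_j,\mu\rangle\le W_j$ and
$$\mathbb EW_j\le Brk\big(-0.45\cdot0.99+0.55\cdot0.51+o(1)\big)<0.$$
Lemma B.1 applies, and $\|\mu\|^2\ge r^2\ge cN^{-1/2}$. ∎

## Appendix E: Proof of Theorem 5.5

We use a standard consequence of Berry–Esseen: the gap between the mean and the median of a sum is controlled by the size of one summand.

**Lemma E.1.** *If $S$ is a sum of independent centered variables bounded by $h$, then $\Pr(S>4h)\le\frac12$ and $\Pr(S<-4h)\le\frac12$.*

*Proof.* Let $v^2=\operatorname{Var}S$. The case $v=0$ is trivial. If $0<v\le4h$, apply Cantelli's inequality. Otherwise, since $Q(y)\le\frac12-\frac y4$ on $[0,1]$,
$$\Pr(S>4h)\le Q(4h/v)+h/v\le\tfrac12.$$
The same argument applies to $-S$. ∎

**Proof of Theorem 5.5.** Condition on the earlier iterations and drop the index $j$. Put $\bar\mu=\mathbb Em$ and $\xi_i'=\xi_i-\mathbb E\xi_i$. Then $\|\bar\mu-\nabla F(w_j)\|\le d_j$.

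Let $y_i=\langle g_i,\bar\mu\rangle$ and $h_i=2G\|g_i\|/\kappa$. We have
$$\langle g_i,m\rangle=y_i+q_i\langle g_i,\xi_i'\rangle+\sum_{l\ne i}q_l\langle g_i,\xi_l'\rangle.$$
The middle term has absolute value at most $h_i$. Given $g_i$, the last sum satisfies Lemma E.1 with $h=h_i$.

Let $\pi_i$ be the probability that $g_i$ survives, given $g_i$. Then $\pi_i\ge\frac12$ if $y_i>5h_i$, and $\pi_i\le\frac12$ if $y_i<-5h_i$. In every case,
$$y_i\big(\pi_i-\tfrac12\big)\ge-\tfrac52h_i.$$
Since $\sum_iq_i\mathbb Ey_i=\|\bar\mu\|^2$ and $\|g_i\|\le\|\bar\mu\|+2d_j+G$,
$$\mathbb E\langle u,\bar\mu\rangle\ge\tfrac12\|\bar\mu\|^2-\frac{5G}\kappa\big(\|\bar\mu\|+2d_j+G\big)\ge\tfrac14\|\bar\mu\|^2-C\Big(\frac{G^2}\kappa+d_j^2\Big).$$

Now use $\|u\|\le V$, $d_j^2\le2Vd_j$ and $Vd_j\le L\gamma V^2\tau_j$ to obtain
$$\mathbb E\langle u,\nabla F(w_j)\rangle\ge\tfrac18\|\nabla F(w_j)\|^2-C\Big(\frac{G^2}\kappa+L\gamma V^2\tau_j\Big).$$
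Insert this in (9), take expectations, sum over $j$, and apply (1). ∎
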